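# A Short Proof That Finite-State Processes over a Finite Alphabet Are Not Perigraphic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dębowski proved that a stationary finite-state process over a finite alphabet is not perigraphic and does not satisfy the Hilberg condition, even if its parameters are uncomputable. His proof rests on a consistent estimator of the number of hidden states and on a theorem about facts and words. We derive the whole result from one counting inequality and Shannon–Fano coding. For every finite-state process over a finite alphabet, stationary or not, the argument bounds both the algorithmic mutual information between the first two blocks of length $n$ and the number of facts inferred from the first block by $O(\log n)$, in expectation and almost surely.

**Keywords:** hidden Markov processes; perigraphic processes; Hilberg's hypothesis; algorithmic mutual information; method of types

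## 1. Introduction

This article gives a short proof of the main theorem of Dębowski [1], which separates finite-state language models from sources that accumulate factual knowledge at a power-law rate. We first review the earlier work (Section 1.1) and then describe what is done here (Section 1.2).

### 1.1. Historical and Conceptual Context

Hilberg's hypothesis [2], in its relaxed form, says that the mutual information between adjacent blocks of text grows as a power of their length. For Shannon information, this excludes finite-state sources at once, since all dependence passes through one of finitely many states [3]. Algorithmic information is more delicate. A single transition probability can store an infinite incompressible sequence, which the text may gradually disclose.

Sources that disclose such a sequence at a power-law rate were named perigraphic in [4]. Whether a finite-state process can be perigraphic was asked in [5] and answered negatively, for finite alphabets, in [1]. That proof constructs a universal mixture of normalized maximum likelihoods and an estimator of the unifilar order. Consistency of the estimator is established through the theory of asymptotically mean stationary channels [6]. Two further theorems, from [4,7], then transfer a bound on expected mutual information to facts and to almost sure growth. A later account [8] treats processes of finite Markov order, again through order estimation. Its appendix also remarks, without proof, that finite-state sources describe only logarithmically many facts. We know of no published proof covering hidden states other than that of [1].

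The ingredients of our proof are classical. Grouping paths by their transition counts is the method of Markov types [9,10], and a related count occurs in [1] (Theorem 2). Coding the hidden path and summing over it is a known way to obtain logarithmic redundancy for hidden Markov models; see Han, Jiang, and Wu [11] (Section 3.2). Our splitting of a text into blocks parallels the subadditivity step (A20) of [1]. Bounding an exponential moment of algorithmic information, and pushing a semimeasure through a computable map, are devices from Levin's conservation inequalities [12].

### 1.2. Aims and Organization of the Article

Our contribution is to show that these ingredients suffice. We bound the probability of a sequence of blocks by a product of computable weights, losing a polynomial factor per block. Taking two blocks bounds the mutual information. Taking many blocks bounds the redundancy of Kolmogorov complexity. Taking one block bounds the number of facts.

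For stationary finite-state processes over a finite alphabet, this recovers Theorem 6 of [1] and both of its consequences: failure of the Hilberg condition and failure of perigraphicness. We assume nothing about ergodicity, unifilarity, or computability of the parameters. The secondary results of [1], on order estimation and Oracle processes, are neither used nor reproved.

Sections 2 and 3 give the definitions. Section 4 states the counting inequality and the bounds on information, and Section 5 states the bound on facts. Section 6 discusses the argument, and Section 7 concludes. All proofs are in Appendix A.

## 2. The Class of Processes

We write $x_j^l := x_jx_{j+1}\ldots x_l$. The alphabet $\mathbb X$ is finite, $\mathbb X^+$ is the set of nonempty strings over it, and logarithms are binary.

**Definition 1.** *A process $(X_i)_{i\in\mathbb N}$ over $\mathbb X$ is a **finite-state process** if it is distributed as $(f(S_i))_{i\in\mathbb N}$, where $f:\mathbb S\to\mathbb X$, $\mathbb S=\{1,\ldots,k\}$, and*

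$$P(S_1^n=s_1^n)=\pi(s_1)\prod_{i=2}^n\sigma(s_i|s_{i-1}) \tag{1}$$

*for a probability vector $\pi$ and a stochastic matrix $\sigma$, whose entries may be uncomputable.*

This covers the finite-alphabet hidden Markov processes of [1], unifilar or not. If $Y_i$ is the hidden state, take the Markov chain $S_i=(X_i,Y_i)$, which is also the starting point of the proof of Theorem 6 there.

When $(X_i)_{i\in\mathbb N}$ is stationary, we extend it to a stationary process indexed by $\mathbb Z$. Its **entropy rate** is $h:=\lim_{n}H(X_1^n)/n$, where $H$ is Shannon entropy.

## 3. Hilberg's Hypothesis

Let $K$ denote **prefix Kolmogorov complexity**, and let

$$J(u;v):=K(u)+K(v)-K(u,v)$$

be the **algorithmic mutual information**. We use two textbook properties of $K$ [13] (Chapters 3 and 4). Neither concerns stochastic processes.

- **Kraft inequality.** We have $\sum_{u,v}2^{-K(u,v)}\le1$.
- **Shannon–Fano coding.** If $\mu$ is a nonnegative computable function on strings and $\sum_w\mu(w)<\infty$, then there is a constant $C_\mu$ such that, for all $w$,

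$$\mu(w)\le C_\mu 2^{-K(w)}. \tag{2}$$

The second property is the computable case of the coding theorem [13] (Section 4.3).

The **Hilberg exponent** of a real sequence is

$$\operatorname*{hilb}_{n\to\infty}a_n:=\limsup_{n\to\infty}\frac{\log\max\{1,a_n\}}{\log n}.$$

It vanishes whenever $a_n\le O(\log n)$. For a stationary process, put

$$\beta_K:=\operatorname*{hilb}_{n\to\infty}\mathbf E\,J(X_{-n+1}^0;X_1^n),\qquad
\beta_K':=\operatorname*{hilb}_{n\to\infty}\big[\mathbf E\,K(X_1^n)-nh\big],$$

$$\gamma_K:=\operatorname*{hilb}_{n\to\infty}J(X_{-n+1}^0;X_1^n).$$

In [1], the first two exponents are shown to be equal and share one symbol. We bound each directly, so their equality is not needed.

**Definition 2** ([1])**.** *A stationary process satisfies the **Hilberg condition** if $\gamma_K>0$ almost surely.*

## 4. Finite-State Processes

Fix $k$ and $f$ as in Definition 1, let $f$ act on strings letter by letter, and put $d:=k^2+2$. The **type class** $T(s)$ of a path $s\in\mathbb S^n$ consists of the paths in $\mathbb S^n$ that start in the same state as $s$ and use each transition $a\to b$ as many times as $s$ does. Define

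$$Q(u):=\frac1{n^d}\sum_{s\in\mathbb S^n:\ f(s)=u}\frac1{|T(s)|},\qquad u\in\mathbb X^n,\ n\ge1. \tag{3}$$

This function is rational-valued and computable. It does not involve $\pi$ or $\sigma$, which is why their uncomputability causes no difficulty.

**Theorem 1.** *For every $n\ge1$, we have $\sum_{u\in\mathbb X^n}Q(u)\le k/n^2$. Moreover, for a finite-state process with the given $k$ and $f$, every $r\ge1$, and all $u_1,\ldots,u_r\in\mathbb X^n$,*

$$P(X_1^{rn}=u_1\ldots u_r)\le\prod_{j=1}^r n^dQ(u_j). \tag{4}$$

The first half of the main result follows by substituting (2) into (4). Below, implied constants do not depend on $n$.

**Theorem 2.** *For a finite-state process over a finite alphabet, $J_n:=J(X_1^n;X_{n+1}^{2n})$ satisfies*

$$\mathbf E\,2^{J_n}=O(n^{2d}). \tag{5}$$

*Hence $\mathbf E\,J_n\le2d\log n+O(1)$, and almost surely $J_n\le(2d+2)\log n$ for all large $n$. If the process is stationary, then also*

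$$\mathbf E\,K(X_1^n)-nh\le d\log n+O(1). \tag{6}$$

*In that case $\beta_K=\beta_K'=0$ and $\gamma_K=0$ almost surely, so the Hilberg condition fails.*

## 5. Perigraphic Processes

A binary sequence $z=(z_j)_{j\in\mathbb N}$ is **algorithmically random** if $K(z_1^m)\ge m-c$ for some constant $c$ and all $m$. Its bits are called facts. A **knowledge extractor** is a computable function $g:\mathbb N\times\mathbb X^*\to\{0,1,2\}$. The first fact that $g$ fails to infer from $X_1^n$ has index

$$U_n:=\min\{j\ge1:\ g(j,X_1^n)\ne z_j\},\qquad \min\emptyset:=\infty.$$

**Definition 3** ([1,4])**.** *A stationary process is **perigraphic** if $\operatorname{hilb}_{n\to\infty}\mathbf E\,U_n>0$ for some knowledge extractor $g$ and some algorithmically random $z$.*

The second half of the main result is independent of Theorem 2. The idea is that a computable weight such as $Q$ gives exponentially little mass to the texts that describe $m$ random facts. By (4), the process exceeds that mass by at most a factor $n^d$.

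**Theorem 3.** *For a finite-state process over a finite alphabet, every knowledge extractor $g$, and every algorithmically random $z$,*

$$\mathbf E\,2^{U_n/2}=O(n^d). \tag{7}$$

*Hence $\mathbf E\,U_n\le2d\log n+O(1)$, and almost surely $U_n\le(2d+4)\log n$ for all large $n$. In particular, no finite-state process over a finite alphabet is perigraphic.*

## 6. Discussion

### 6.1. In What Sense Is the Proof Simpler?

The following table lists what each conclusion requires.

| Conclusion | Proof in [1] | Present proof |
|---|---|---|
| $\beta_K=0$ | Universality of a Ryabko mixture, consistency of an order estimator, algorithmic data processing, ergodic decomposition | (2), (4) with $r=2$, and the Kraft and Jensen inequalities |
| $\beta_K'=0$ | The above and a theorem comparing Hilberg exponents | (2) and (4) with $r\to\infty$ |
| $\gamma_K=0$ | The inequality $\gamma_K\le\beta_K$, cited from [7] | (5) and the Borel–Cantelli lemma |
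| Not perigraphic | The theorem about facts and words, cited from [4] | (2) and (4) with $r=1$ |

One could also shorten [1] by inserting a known redundancy bound, such as Proposition 3 of [11], together with the finiteness of Shannon excess entropy. That substitution removes the estimator, but it leaves the two cited theorems in the last two rows. Inequality (4) replaces all of these results, and it is proved below by an elementary count.

The longer route of [1] has a separate benefit. It relates mutual information to an estimated number of states for all stationary processes over a finite alphabet, which our argument does not do.

### 6.2. Which Assumptions Matter?

The alphabet cannot be allowed to be infinite. The IID Santa Fe processes have one hidden state and a countably infinite alphabet, and they are perigraphic when their facts are algorithmically random [1] (Section 5).

On the other hand, the parameters may be random. Since $Q$ depends only on $k$ and $f$, inequality (4) survives averaging over any prior on $(\pi,\sigma)$. The proofs of Theorems 2 and 3 use only (4) and, where stated, stationarity. Both theorems therefore hold for such mixtures.

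### 6.3. Can the Logarithmic Bound on Facts Be Improved?

Its order cannot, since the digits of a coin's bias can be estimated from its tosses. The next statement makes this familiar observation explicit; compare the remarks in [8] (Appendix A). It is not needed for the main result.

**Theorem 4.** *There is a knowledge extractor such that, for every binary sequence $z$, some IID binary process satisfies $\mathbf E\,U_n\ge\frac18\log(n/18)$ for all $n\ge18$.*

## 7. Conclusions

A finite Markov chain has only polynomially many classes of equiprobable paths of a given length. Every finite-state process over a finite alphabet is therefore dominated, up to a polynomial factor, by a summable computable weight. The logarithm of this factor limits both the algorithmic information shared by adjacent blocks and the number of random facts that a text can disclose.

## Appendix A. Proofs

**Proof of Theorem 1.** A type class in $\mathbb S^n$ is determined by its first state and by $k^2$ counts in $\{0,\ldots,n-1\}$. There are thus at most $kn^{k^2}$ classes. Each contributes exactly $1$ to $\sum_{s\in\mathbb S^n}1/|T(s)|$, so

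$$\sum_{u\in\mathbb X^n}Q(u)\le kn^{k^2-d}=k/n^2.$$

Put $p(s):=\prod_{i=2}^n\sigma(s_i|s_{i-1})$. This function is constant on each type class, and it sums to $1$ over the paths with a given first state. Hence

$$p(s)\le1/|T(s)|.$$

Now cut a path of length $rn$ into blocks $s^{(1)},\ldots,s^{(r)}\in\mathbb S^n$. In (1), drop the initial probability and the $r-1$ transitions between blocks, each of which is at most $1$. This gives

$$P\big(S_1^{rn}=s^{(1)}\ldots s^{(r)}\big)\le\prod_{j=1}^rp(s^{(j)})\le\prod_{j=1}^r\frac1{|T(s^{(j)})|}.$$

Summing over all paths with $f(s^{(j)})=u_j$ for every $j$ yields (4). □

**Proof of Theorem 2.** The function $Q$ is computable and summable. With $C:=C_Q$, inequalities (2) and (4) give

$$P(X_1^{rn}=u_1\ldots u_r)\le\prod_{j=1}^rCn^d\,2^{-K(u_j)}. \tag{A1}$$

Taking $r=2$ and applying the Kraft inequality, we obtain (5):

$$\mathbf E\,2^{J_n}=\sum_{u,v\in\mathbb X^n}P(X_1^{2n}=uv)\,2^{K(u)+K(v)-K(u,v)}\le C^2n^{2d}\sum_{u,v}2^{-K(u,v)}\le C^2n^{2d}.$$

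By Jensen's inequality, $\mathbf E\,J_n\le2d\log n+2\log C$. By Markov's inequality,

$$P\big(J_n>(2d+2)\log n\big)\le C^2/n^2,$$

and the Borel–Cantelli lemma gives the almost sure bound.

Suppose that the process is stationary. Then $J(X_{-n+1}^0;X_1^n)$ has the same distribution as $J_n$, so it obeys the same expectation and tail bounds. Thus $\beta_K=0$ and, by the Borel–Cantelli lemma again, $\gamma_K=0$ almost surely. Finally, taking negative logarithms and expectations in (A1) gives

$$H(X_1^{rn})\ge r\big[\mathbf E\,K(X_1^n)-\log(Cn^d)\big].$$

Dividing by $r$ and letting $r\to\infty$ proves (6), whence $\beta_K'=0$. □

**Proof of Theorem 3.** Let $G_m(u):=g(1,u)\ldots g(m,u)$. For $m\ge1$ and $w\in\{0,1,2\}^m$, define

$$\nu(w):=\frac1{m^2}\sum_{u\in\mathbb X^+:\ G_m(u)=w}Q(u).$$

The function $\nu$ is computable, since by Theorem 1 the strings $u$ longer than $N$ contribute at most $k/N$. It is also summable, since

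$$\sum_w\nu(w)=\sum_{m\ge1}m^{-2}\sum_{u\in\mathbb X^+}Q(u)<\infty.$$

Applying (4) with $r=1$, then (2), and then the randomness of $z$, we obtain

$$P(U_n>m)=P\big(G_m(X_1^n)=z_1^m\big)\le n^dm^2\,\nu(z_1^m)\le C_\nu\,n^dm^2\,2^{c-m}.$$

In particular, $U_n$ is finite almost surely, and

$$\mathbf E\,2^{U_n/2}\le\sqrt2+\sum_{m\ge1}2^{(m+1)/2}P(U_n>m)=O(n^d),$$

because $\sum_m m^22^{-m/2}<\infty$. This is (7).

Jensen's inequality gives $\mathbf E\,U_n\le2d\log n+O(1)$, so $\operatorname{hilb}_{n\to\infty}\mathbf E\,U_n=0$. Markov's inequality gives $P(U_n>(2d+4)\log n)=O(n^{-2})$, and the Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 4.** For $w\in\{0,1\}^j$, let $\theta(w):=\sum_{i\le j}w_i4^{-i}$. For fixed $j$, these numbers are distinct multiples of $4^{-j}$. Let $g(j,u)$ be the last bit of the lexicographically first $w\in\{0,1\}^j$ for which $\theta(w)$ is nearest to the frequency of ones in $u$. For empty $u$, put $g(j,u):=2$.

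Take the IID process with $P(X_i=1)=\theta:=\sum_{i\ge1}z_i4^{-i}$, and let $F_n$ be the frequency of ones in $X_1^n$. We have $|\theta-\theta(z_1^j)|\le4^{-j}/3$. If $|F_n-\theta|<4^{-m}/6$, then $|F_n-\theta(z_1^j)|<4^{-j}/2$ for all $j\le m$, and hence $U_n>m$. Chebyshev's inequality therefore gives

$$P(U_n\le m)\le9\cdot16^m/n.$$

For $m=\lfloor\frac14\log(n/18)\rfloor$, the right-hand side is at most $1/2$. Thus $\mathbf E\,U_n\ge(m+1)/2\ge\frac18\log(n/18)$. □
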